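# A SHORT CONVERGENCE PROOF FOR THE FEASIBLE TRUST-REGION Z-EIGENVALUE METHOD WITH A POSITIVE ACCEPTANCE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The feasible trust-region method of Hao, Cui and Dai computes Z-eigenpairs of a symmetric tensor by maximizing a homogeneous polynomial on the unit sphere. We give a short proof of their theorem that every cluster point satisfies the first- and second-order necessary conditions, for any positive acceptance threshold. When the expansion threshold is below one, as is usual, a single induction shows that the radius always exceeds a fixed multiple of the current optimality measure, and the theorem follows at once. Larger expansion thresholds are covered by a brief argument using the Łojasiewicz inequality. The original statement also admits a zero acceptance threshold, and we show by an example that it is false there. Local quadratic convergence to a nondegenerate maximizer is proved for all admissible parameters.

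**Key words:** *symmetric tensor, Z-eigenvalue, feasible trust-region, second-order necessary conditions, global convergence, local quadratic convergence*

**Mathematics Subject Classification:** *15A18, 15A69, 90C55*

## 1 Introduction

Tensor eigenvalues were introduced by Qi [13] and Lim [11]. The extreme Z-eigenvalues are of particular interest, because they determine best rank-one approximations and decide whether a form of even degree is positive definite. Let $\mathcal A$ be a real symmetric tensor of order $m\ge2$ and dimension $n\ge2$, and let $\mathcal Ax^m$ be the associated form. A Z-eigenpair $(\lambda,x)$ solves $\mathcal Ax^{m-1}=\lambda x$ with $\|x\|=1$. Thus the Z-eigenvectors are the KKT points of

$$\max\ f(x)=\frac1m\mathcal Ax^m\quad\text{s.t.}\quad x\in S=\{x\in\mathbb R^n:\|x\|=1\}.\tag{1.1}$$

Hao, Cui and Dai [10] solved (1.1) by a feasible trust-region method (FTR), which is a Riemannian trust-region method in the sense of Absil *et al.* [1]. Their main theorem [10, Theorem 3.5] states that the Lagrangian gradients tend to zero and that every cluster point satisfies the second-order necessary conditions. They also obtained a local quadratic rate [10, Theorem 3.9].

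Their global analysis has the three classical stages. The Cauchy estimate gives a subsequence of gradients tending to zero. Following the iterates until they leave a ball extends this to the whole sequence. A further argument by contradiction treats the curvature. Conn *et al.* [7, Chapter 6] present this theory in Euclidean space, including second-order criticality of all limit points when very successful steps enlarge the radius. The recent framework of Rieussec and Bastin [14, 15] bounds the radius below in terms of the *smallest gradient met so far*, and still passes from a lower limit to a limit. Fan and Yuan [9] and Curtis *et al.* [8] instead changed the algorithm so that the radius is tied to the *current* optimality measure. It is observed in [8] that this yields the limit directly, and that the obstacle for traditional updates is that the measure might outgrow the radius.

Our proof has two ingredients. The first is a single Lipschitz function $\chi$ that measures both optimality conditions. It is the largest increase of the model on a fixed ball, a type of measure used by Cartis *et al.* [6]. The second, which we have not seen elsewhere, is that the obstacle in [8] does not arise for the unmodified FTR method with expansion threshold $\sigma_2<1$. Its radii satisfy

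$$\chi(x_k)\le C\Delta_k\quad\text{for every }k.$$

The reason is that a step changes $\chi$ by only $O(\Delta_k)$, while a radius that is small compared with $\chi$ is doubled. This one induction replaces all three stages.

Two borderline parameter choices are also admitted in [10]. For $\sigma_2\ge1$ the radius need never grow, and we prove the theorem by means of the Łojasiewicz inequality, which is used nowhere else. For acceptance threshold $\sigma_0=0$, the estimates (3.18) and (3.19) of [10] give no information, and the theorem is in fact false. Our global result therefore assumes $\sigma_0>0$, and this is its only added restriction.

Section 2 recalls the method. Section 3 contains the global and local convergence proofs, Section 4 gives the counterexample for $\sigma_0=0$, and Section 5 concludes.

## 2 The Feasible Trust-Region Method

For $x\in S$, let $T_x=\{d:x^{\mathrm T}d=0\}$ and $\lambda(x)=\mathcal Ax^m=\nabla f(x)^{\mathrm T}x$. The gradient and Hessian of the Lagrangian are

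$$g(x)=\nabla f(x)-\lambda(x)x\in T_x,\qquad W(x)=\nabla^2f(x)-\lambda(x)I.$$

The increase predicted for a step $d\in T_x$ is

$$p_x(d)=g(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}W(x)d.$$

We call $x$ a *second-order point* if $g(x)=0$ and $d^{\mathrm T}W(x)d\le0$ for all $d\in T_x$.

Feasibility is restored by $r(y)=y/\|y\|$. For $\|y\|\ge1$ this is the projection onto the closed unit ball, which is nonexpansive. Hence

$$\|r(x+d)-r(x+d')\|\le\|d-d'\|,\qquad d,d'\in T_x.\tag{2.1}$$

The chain rule also gives

$$\nabla(f\circ r)(y)=g(r(y))/\|y\|.\tag{2.2}$$

**Algorithm 1** (FTR [10])

**Step 0.** Choose $x_0\in S$, $\Delta_0>0$, $0\le\sigma_0<\sigma_1<1$ and $\sigma_2>\sigma_1$. Let $k=0$.

**Step 1.** Find a global maximizer $d_k$ of $p_{x_k}$ on $\{d\in T_{x_k}:\|d\|\le\Delta_k\}$. Put $P_k=p_{x_k}(d_k)$, and stop if $P_k=0$.

**Step 2.** Put $\rho_k=[f(r(x_k+d_k))-f(x_k)]/P_k$. If $\rho_k\ge\sigma_0$, *accept* the step and let $x_{k+1}=r(x_k+d_k)$. Otherwise let $x_{k+1}=x_k$.

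**Step 3.** Set

$$\Delta_{k+1}=\begin{cases}\Delta_k/4,&\rho_k\le\sigma_1,\\ \Delta_k,&\sigma_1<\rho_k\le\sigma_2,\\ \min(2,2\Delta_k),&\rho_k>\sigma_2,\end{cases}\tag{2.3}$$

increase $k$ by one and return to Step 1.

Since the results are asymptotic, we omit the practical stopping test $\|d_k\|\le\epsilon$. Lemma 3.2 below shows that $P_k=0$ exactly when $x_k$ is a second-order point. We therefore consider infinite runs, in which $P_k>0$ for all $k$.

All radii are at most $R=\max(2,\Delta_0)$. The values $f(x_k)$ are nondecreasing and bounded, and we denote their limit by $f^*$. We write $g_k=g(x_k)$ and $W_k=W(x_k)$.

## 3 Convergence Analysis

Let $h_x(d)=f(r(x+d))-f(x)$ be the actual increase. Both $h_x$ and $p_x$ are regarded as functions on $T_x$, and their gradients are taken in that space.

### 3.1 Global convergence

The first lemma is the usual Taylor estimate (compare [5, 10]), which homogeneity makes immediate.

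**Lemma 3.1.** *There is $\beta>0$ such that, for all $x\in S$ and $d\in T_x$ with $\|d\|\le R$,*

$$|h_x(d)-p_x(d)|\le\beta\|d\|^3,\qquad\|\nabla h_x(d)-\nabla p_x(d)\|\le\beta\|d\|^2.\tag{3.1}$$

*Proof.* We have $h_x(d)=(1+\|d\|^2)^{-m/2}f(x+d)-f(x)$. Since $mf(x)=\lambda(x)$, its second-order Taylor polynomial at $d=0$ is $p_x$. Its third derivatives are uniformly bounded for $x\in S$ and $\|d\|\le R$, by compactness. □

Define the optimality measure

$$\chi(x)=R^{-2}\max\{p_x(d):d\in T_x,\ \|d\|\le R\}\ge0,\qquad\chi_k=\chi(x_k).$$

**Lemma 3.2.** *The function $\chi$ is Lipschitz on $S$, with constant $L$ say, and its zeros are the second-order points. Moreover,*

$$\chi_k\Delta_k^2\le P_k\le\chi_kR^2.\tag{3.2}$$

*Proof.* The number $R^2\chi(x)$ is the maximum of $p_x(v-(x^{\mathrm T}v)x)$ over $\|v\|\le R$. This expression is a polynomial in $(x,v)$, so it is Lipschitz in $x\in S$ uniformly in $v$. Hence $\chi$ is Lipschitz.

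At a second-order point, $p_x\le0$ and so $\chi(x)=0$. Conversely, if $\chi(x)=0$, then $0$ is a local maximizer of the quadratic $p_x$, so $x$ is a second-order point.

Let $d$ attain the maximum defining $\chi_k$. Then $g_k^{\mathrm T}d\ge0$, since otherwise $-d$ would be better. With $t=\Delta_k/R\le1$ we get $P_k\ge p_{x_k}(td)\ge t^2p_{x_k}(d)=\chi_k\Delta_k^2$. The upper bound holds because $\Delta_k\le R$. □

In particular, $\chi_k>0$ in an infinite run. By (2.1), (3.1) and (3.2),

$$|\chi_{k+1}-\chi_k|\le L\Delta_k,\qquad(1-\rho_k)\chi_k\le\beta\Delta_k.\tag{3.3}$$

The next lemma is the key step.

**Lemma 3.3.** *If $\sigma_2<1$, there is $C>0$ such that $\chi_k\le C\Delta_k$ for all $k$.*

*Proof.* Put $K=\beta/(1-\sigma_2)$, and take $C\ge4(K+L)$ with $C\min(2,\Delta_0)\ge\max_S\chi$. The claim then holds for $k=0$, and also whenever $\Delta_k=2$. Assume it for $k$, and let $\Delta_{k+1}\ne2$.

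If $\rho_k\le\sigma_2$, then (3.3) gives $\chi_k\le K\Delta_k$, and so

$$\chi_{k+1}\le(K+L)\Delta_k\le C\Delta_k/4\le C\Delta_{k+1}.$$

If $\rho_k>\sigma_2$, the radius is doubled, and so

$$\chi_{k+1}\le(C+L)\Delta_k\le2C\Delta_k=C\Delta_{k+1}.\qquad\square$$

**Theorem 3.4.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with $\sigma_0>0$. Then $\chi_k\to0$. Consequently, every cluster point of $\{x_k\}$ is a second-order point, and $\|g_k\|\to0$.*

*Proof.* The consequences follow from Lemma 3.2, the continuity of $g$ and the compactness of $S$. It remains to show that $\chi_k\to0$.

*The usual range $\sigma_2<1$.* A rejection leaves $\chi_k>0$ unchanged and divides the radius by four. By Lemma 3.3, this cannot continue forever. Given $k$, let $j\ge k$ be the first accepted step. Then $x_j=x_k$, and

$$f^*-f(x_k)\ge\sigma_0P_j\ge\sigma_0\chi_j\Delta_j^2\ge\sigma_0C^{-2}\chi_k^3.\tag{3.4}$$

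Hence $\chi_k\to0$.

*The remaining range $\sigma_2\ge1$.* We use the Łojasiewicz inequality [12]: if $F$ is real analytic near $y\in\mathbb R^n$, there are $\alpha\in(0,1)$ and $\kappa>0$ such that $|F(x)-F(y)|^{1-\alpha}\le\kappa\|\nabla F(x)\|$ for all $x$ near $y$.

Apply this to $F=f\circ r$, and cover the compact set $\{y\in S:f(y)=f^*\}$ by finitely many such neighborhoods. Take the smallest $\alpha$ and the largest $\kappa$, and put $e_k=f^*-f(x_k)$. By (2.2), $e_k^{1-\alpha}\le\kappa\|g_k\|$ for all large $k$.

Comparing $d_k$ with a step of length $\Delta_k$ along $g_k$ gives $\Delta_k\|g_k\|\le P_k+\frac12\|W_k\|\Delta_k^2$. By (3.2), it follows that $\chi_k\Delta_k\|g_k\|\le MP_k$, where $M=\max_S(\chi+\frac12\|W\|)$. We now telescope as in [2]. At an accepted step with $k$ large, $e_k\ge\sigma_0P_k>0$, and the concavity of $t^\alpha$ yields

$$e_k^\alpha-e_{k+1}^\alpha\ge\alpha e_k^{\alpha-1}\sigma_0P_k\ge\frac{\alpha\sigma_0}{\kappa M}\,\chi_k\Delta_k.$$

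Therefore

$$\sum_{k\text{ accepted}}\chi_k\Delta_k<\infty.\tag{3.5}$$

The difference $\chi_k^2-\chi_{k+1}^2$ is zero at a rejected step. At an accepted step it is at most $2\chi_k(\chi_k-\chi_{k+1})\le2L\chi_k\Delta_k$. Thus the bounded sequence $\{\chi_k^2\}$ has summable decreases, and so it converges.

Suppose the limit is positive. By (3.3), $\rho_k\le\sigma_1$ requires $\Delta_k\ge(1-\sigma_1)\chi_k/\beta$, so (2.3) keeps the radii bounded away from zero. Then infinitely many steps are accepted, which contradicts (3.5). □

### 3.2 Local quadratic convergence

For the local rate, we compare $d_k$ with the tangent step that lands exactly on the solution. This reduces the analysis to the familiar one for unconstrained Newton steps. The iterates are kept near the solution by the standard capture argument [4]. Neither Theorem 3.4 nor the condition $\sigma_0>0$ is needed.

**Assumption 3.5.** The point $x^*\in S$ satisfies $g(x^*)=0$, and $d^{\mathrm T}W(x^*)d<0$ for all nonzero $d\in T_{x^*}$.

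**Theorem 3.6.** *Under Assumption 3.5, $x^*$ has a neighborhood $N$ in $S$ with the following property. If an infinite sequence generated by Algorithm 1 enters $N$, then $x_k\to x^*$, $\rho_k\to1$, $\|d_k\|<\Delta_k$ for all large $k$, and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof.* By (3.1), $x^*$ is a strict local maximizer on $S$. Choose $\eta>0$ and $\delta\in(0,1)$ with $6\beta\delta<(1-\sigma_1)\eta$ such that, for $x\in S$,

- $d^{\mathrm T}W(x)d\le-\eta\|d\|^2$ on $T_x$ whenever $\|x-x^*\|\le\delta$;
- $f(x)<f(x^*)$ whenever $0<\|x-x^*\|\le4\delta$.

Suppose that $\ell_k:=\|x_k-x^*\|\le\delta$. Let $s_k$ maximize $p_{x_k}$ on the whole of $T_{x_k}$, and put

$$u_k=\frac{x^*}{x_k^{\mathrm T}x^*}-x_k\in T_{x_k}.$$

Then $r(x_k+u_k)=x^*$, and $\ell_k\le\|u_k\|\le2\ell_k$ because $x_k^{\mathrm T}x^*\ge\frac12$. By (2.2), $\nabla h_{x_k}(u_k)=0$. Hence (3.1) gives

$$\|s_k-u_k\|\le\frac1\eta\|\nabla p_{x_k}(u_k)\|\le\frac\beta\eta\|u_k\|^2\le\frac13\|u_k\|.\tag{3.6}$$

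Either $d_k=s_k$ or $\Delta_k<\|s_k\|$. In both cases $\|d_k\|\le\|s_k\|\le3\ell_k$, so $\ell_{k+1}\le4\ell_k$.

The function $t\mapsto p_{x_k}(td_k)$ is maximal on $[0,1]$ at $t=1$, so $g_k^{\mathrm T}d_k+d_k^{\mathrm T}W_kd_k\ge0$. Together with (3.1), this yields

$$P_k\ge\frac\eta2\|d_k\|^2,\qquad|\rho_k-1|\le\frac{2\beta}\eta\|d_k\|<1-\sigma_1.\tag{3.7}$$

Thus the step is accepted and $\Delta_{k+1}\ge\min(2,\Delta_k)$.

Let $c<f(x^*)$ be the maximum of $f$ on $\{x\in S:\delta\le\|x-x^*\|\le4\delta\}$, and define

$$N=\{x\in S:\|x-x^*\|<\delta,\ f(x)>c\}.$$

Since $\ell_{k+1}\le4\ell_k$ and $f$ does not decrease, the iterates cannot leave $N$. After they enter it, the radii stay bounded away from zero, while $\frac12\sigma_1\eta\|d_k\|^2\le f(x_{k+1})-f(x_k)\to0$. Hence $\rho_k\to1$, and for large $k$ we have $\|d_k\|<\Delta_k$ and therefore $d_k=s_k$. Finally, (2.1) and (3.6) give

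$$\ell_k\le\|u_k\|\le\tfrac32\|d_k\|\to0,\qquad\ell_{k+1}\le\|s_k-u_k\|\le\frac{4\beta}\eta\,\ell_k^2.\qquad\square$$

## 4 A Counterexample for the Zero Threshold

This section is independent of the proofs above. It shows that the condition $\sigma_0>0$ cannot be removed from Theorem 3.4. The idea of cycling near three points is due to Yuan [16], who used it for unconstrained trust-region methods. Here we realize such a cycle for a polynomial on the sphere, with exact Hessians and exact steps.

**Proposition 4.1.** *Let $\sigma_0=0$, $\sigma_1=\frac14$, $\sigma_2=\frac34$ and $\Delta_0=2$. There are a symmetric tensor with $m=14$, $n=3$ and a starting point for which Algorithm 1 has a cluster point that is not a Z-eigenvector.*

*Proof.* Write $x=(\cos\varphi\cos\theta,\cos\varphi\sin\theta,\sin\varphi)$. Put $\theta_0=0$, $\theta_1=\arctan\frac34$ and $\theta_2=\arctan\frac13=\theta_1/2$. For $0<\varepsilon\le1$, let

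$$f=\varepsilon\,a(\theta)\cos^{14}\varphi-b(\theta)\sin^2\varphi\cos^{12}\varphi,$$

where $a$ and $b$ are forms in $(\cos\theta,\sin\theta)$ of degrees 14 and 12. Then $f$ is a form of degree 14 in $x$, so it comes from a symmetric tensor. With $D=b''-2b-2(b')^2/b$, we prescribe

- at $\theta_0$: $\ a=0$, $a'=\frac34$, $a''=-1$, $b=1$, $b'=\frac13$;
- at $\theta_1$ and $\theta_2$: $\ a=a'=\dots=a^{(5)}=0$, $b=1$, $b'=-\frac34$, $D=\frac94$, and

$$\big(\theta+\arctan(b'/D)\big)'=0.\tag{4.1}$$

The last two conditions determine $b''$ and, since $b'\ne0$, also $b'''$. This makes 15 conditions on $a$ and 10 on $b$. A form of degree $q$ is $\cos^q\theta$ times an arbitrary polynomial of degree at most $q$ in $\tan\theta$, so Hermite interpolation provides $a$ and $b$.

In the orthonormal frame along the $\theta$ and $\varphi$ directions, the chain rule gives $g=(f_\theta/\cos\varphi,\ f_\varphi)$ and

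$$W_{11}=\frac{f_{\theta\theta}}{\cos^2\varphi}-f_\varphi\tan\varphi,\qquad W_{12}=\frac{f_{\theta\varphi}+f_\theta\tan\varphi}{\cos\varphi},\qquad W_{22}=f_{\varphi\varphi}.\tag{4.2}$$

Write a step in this frame as $d=(\xi,(w-1)\varphi)$. For bounded $\xi$ and $w$, the point $r(x+d)$ has coordinates

$$\theta^+=\theta+\arctan\xi+O(\varphi^2),\qquad\varphi^+=\frac{w\varphi}{\sqrt{1+\xi^2}}+O(|\varphi|^3).\tag{4.3}$$

Consider the sets

$$N_0=\{0<|\varphi|\le\delta,\ |\theta|\le K\varphi^2\},\qquad N_i=\{0<|\varphi|\le\delta,\ |\theta-\theta_i|\le|\varphi|\},\quad i=1,2.$$

We choose $K$ large, then $\varepsilon$ small, then $\delta$ small. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $\delta$. The $o(\cdot)$ terms are uniform as $\delta\to0$ with $K$ and $\varepsilon$ fixed. By the *Newton step* we mean the maximizer of $p_x$ on $T_x$.

*Steps from $N_1$ and $N_2$.* Here $a$, $a'$ and $a''$ are $O(\varphi^4)$. By (4.2),

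$$\varphi^{-2}p_x(d)=b+b'\xi-\tfrac12D\xi^2-b\,(w+b'\xi/b)^2,$$

up to errors $O(\varphi^2)$ in the coefficients. This quadratic is uniformly strictly concave, so the Newton step satisfies

$$\xi=b'/D+O(\varphi^2)=-\tfrac13+O(|\varphi|),\qquad w=-\tfrac14+O(|\varphi|),\qquad p_x(d)=\big(\tfrac98+O(|\varphi|)\big)\varphi^2.$$

By (4.1) and (4.3), a step from $N_i$ has

$$\theta^+=\theta_i-\theta_2+O(\varphi^2),\qquad(\varphi^+/\varphi)^2=\tfrac9{160}+O(|\varphi|).$$

Hence we can fix $K$, independently of $\varepsilon$, so that for small $\delta$ the Newton step maps $N_1$ into $N_2$ and $N_2$ into $N_0$.

*Steps from $N_0$.* With $\gamma=\frac23+\frac{39}4\varepsilon$, formula (4.2) gives

$$g=\begin{pmatrix}3\varepsilon/4\\-2\varphi\end{pmatrix}+o(|\varphi|),\qquad W=\begin{pmatrix}-\varepsilon&-\gamma\varphi\\-\gamma\varphi&-2\end{pmatrix}+o(|\varphi|).$$

The model is again strictly concave, and the Newton step satisfies

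$$\xi=\tfrac34+o(|\varphi|),\qquad w=-\tfrac38\gamma+o(1),\qquad p_x(d)=\tfrac9{32}\varepsilon+o(1).$$

Thus $\theta^+=\theta_1+o(|\varphi|)$ and $\varphi^+/\varphi=-\frac15+O(\varepsilon)+o(1)$. So the Newton step maps $N_0$ into $N_1$.

*Ratios and radii.* On all three sets, $f=-(1+O(\varepsilon)+o(1))\varphi^2$. A Newton step from $N_1$ or $N_2$ therefore has

$$\rho=\frac{1-9/160}{9/8}+O(\varepsilon)+o(1)=\frac{151}{180}+O(\varepsilon)+o(1)>\frac34.$$

A Newton step from $N_0$ has actual increase $(\frac{24}{25}+O(\varepsilon)+o(1))\varphi^2$ and predicted increase $\frac9{32}\varepsilon+o(1)$. Hence $0<\rho<\frac14$, and the step is accepted because $\sigma_0=0$.

Now start at any $x_0\in N_0$. The Newton steps from $N_0,N_1,N_2$ have lengths close to $\frac34,\frac13,\frac13$, which are smaller than $2,\frac12,1$ respectively. By induction, Algorithm 1 takes exactly these steps and visits $N_0,N_1,N_2$ cyclically, with radii $2,\frac12,1$. Each step at least halves $|\varphi|$. Hence $x_{3j}\to(1,0,0)^{\mathrm T}$, where $\|g\|=3\varepsilon/4\ne0$. □

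## 5 Conclusions

For $\sigma_2<1$, the ordinary FTR update keeps the radius above a fixed multiple of the current second-order optimality measure. When $\sigma_0>0$, global convergence to second-order points then reduces to the single inequality (3.4), with no passage from a lower limit to a limit and no separate curvature argument. The Łojasiewicz inequality extends the conclusion to $\sigma_2\ge1$, and the conclusion can fail when $\sigma_0=0$. Local quadratic convergence to a nondegenerate maximizer holds for all admissible parameters. For the wider theory of such methods on manifolds, see [3].
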